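# Multiscale Acceleration for Approximate Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Newton methods multiply the gradient by the inverse of a random Hessian estimate. Ye, Luo and Zhang (2020) proved that momentum improves their local rate from $1-\theta^2$ to $1-\theta$, provided that every estimate obeys a bound that keeps the sampling noise small. Without this bound, existing guarantees give up either the accelerated rate or the low sampling cost. We give a method that keeps both. It converges at rate $1-\frac65\theta$, for $\theta\le\frac15$, whenever the inverse estimates have finite second moments. The guarantee is global for smooth strongly convex objectives that the mean preconditioner approximates everywhere, and it needs no Lipschitz Hessian. In terms of the two standard noise parameters $\rho\le\nu$, the method uses $O(\theta^{-1}\log\frac1\epsilon)$ gradients and $O(\sqrt{\rho\nu}\,\theta^{-1}\log\frac1\epsilon)$ sampled solves. Both counts are optimal among span methods. A finer measure of the noise can reduce the second count by a further polynomial factor.

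**Keywords:** Approximate Newton, Acceleration, Random Preconditioners, Moreau Envelope

## 1. Introduction

Fitting a model to $n$ examples usually leads to a problem of the form

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Gradient methods are slow when $F$ is ill-conditioned, and exact Newton steps are expensive. Approximate Newton methods compromise by moving along $-H^{-1}\nabla F(x)$, where $H$ is a cheap random estimate of the Hessian. They consume two resources: gradients and *solves*. A solve draws one estimate and applies its inverse to one vector.

Write $P=H^{-1}$, $\bar P=\mathbb E[P]$ and $\bar H=\bar P^{-1}$. Ye et al. (2020) studied Nesterov's momentum under the conditions

$$\theta^2\bar H\preceq\nabla^2F\preceq\bar H,\qquad \bar H+\nabla^2F\preceq2H,\tag{2}$$

where $\theta^2=1-\eta$ in their notation. They also assumed that $F$ is $\mu$-strongly convex with condition number $\kappa$, that its Hessian is $\gamma$-Lipschitz, and that $\bar H$ is Lipschitz along the iterates. Their Theorem 2 states that an energy $V^{(t)}\ge F(x^{(t)})-F(x^*)$ satisfies

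$$\mathbb E[V^{(t+1)}]\le(1-\theta)V^{(t)}+\gamma\varphi[V^{(t)}]^{3/2},\tag{3}$$

with an explicit constant $\varphi\ge34\kappa^3\mu^{-3/2}$.

The second condition in (2) is restrictive. The noise of $P$ is usually measured by numbers $\rho$ and $\nu$ with $\mathbb E[P\,\nabla^2F\,P]\preceq\rho\bar P$ and $\mathbb E[P\bar HP]\preceq\nu\bar P$. The unaccelerated method depends only on $\rho$. Condition (2) forces $\nu\le2$, although $\nu$ can be as large as $\rho/\theta^2$.

For general $\nu$ and non-quadratic objectives, the best rate we know of is $1-\theta/\sqrt{\rho\nu}$ per gradient. Averaging $b$ samples replaces the noise parameters by about $1+\rho/b$ and $1+\nu/b$. This restores the accelerated rate only when $b$ is of order $\nu$, which multiplies the total number of solves by $\sqrt{\nu/\rho}$.

We show that this trade-off can be avoided. Our method preconditions running sums of gradients at several time scales, using a separate batch for each scale. The contributions are as follows.

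- We remove the second condition in (2). If the first holds everywhere with one $\bar H$, the method converges globally at rate $1-\frac65\theta$, with no remainder term (Theorem 1).
- If the first condition holds only at the starting point, we obtain a local rate $1-\frac98\theta$. The admissible initial error is larger than in (3) by a factor of order $\kappa^6/\theta^2$, and no continuity of $\bar H$ is needed (Theorem 3).
- An iteration uses $O(T)$ solves on average, where $T$ is a multiscale noise parameter. We always have $T=O(\sqrt{\rho\nu})$, and $T$ can be smaller than this by a factor of order $\theta^{-1/2}$ (Section 4).
- For given $\theta,\rho,\nu$, both costs are optimal among span methods. No constant tuning of the usual two-step momentum schemes attains them together (Section 5).

**Organization.** Section 2 fixes the setting. Section 3 presents the method and its convergence, and Section 4 evaluates the sampling cost. Section 5 gives lower bounds, and Section 6 concludes. The proofs are in the appendices.

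### 1.1. Related Work

Sub-sampled and sketched Newton methods were developed by Byrd et al. (2011), Erdogdu and Montanari (2015), and Pilanci and Wainwright (2017). Chen et al. (2026) found optimal global rates when the Hessian is Lipschitz and each estimate has bounded additive error. We impose no accuracy requirement on an individual estimate.

The closest results concern accelerated methods on random subspaces. In our notation, Tu et al. (2017) and Gower et al. (2018) obtained the rate $1-\theta/\sqrt{\rho\nu}$ for block Gauss–Seidel and sketch-and-project. Nesterov and Stich (2017) and Omiya et al. (2026) proved rates of this form for smooth strongly convex functions. These methods can work with partial derivatives. Our method, like that of Ye et al. (2020), reads full gradients.

On quadratics, the trade-off between batch size and iteration count has been studied by Garg and Dereziński (2026) and Morwani et al. (2026). Yue et al. (2023) state a complexity governed by $\operatorname{tr}[(\nabla^2F)^{1/2}]$ for Gaussian directions on quadratics, and use a Lipschitz Hessian to go beyond quadratics. When the gradient is sampled instead of the preconditioner, mini-batch Katyusha (Allen-Zhu, 2017) combines few iterations with few samples.

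Several ingredients come from earlier work. Multiple momentum buffers appear in Lucas et al. (2019), and Yarotsky (2025) uses geometrically spaced ones to accelerate stochastic gradient descent on quadratics. Sampling the terms of a telescoping sum separately is the idea of multilevel Monte Carlo (Giles, 2008). Davis and Drusvyatskiy (2019) use a Moreau envelope as a potential for stochastic methods. The slack that permits the factor $\frac65$ comes from the optimized gradient method (Kim and Fessler, 2016; Park et al., 2023). The new step is to absorb the preconditioner noise at each time scale into its own Moreau envelope, which works without any quadratic structure.

## 2. Notation and Preliminaries

### 2.1. Notation

For $A\succeq0$, let $\|v\|_A^2=v^TAv$. The minimizer of $F$ is $x^*$, and $\Delta=F(x^{(0)})-F(x^*)$. A point $x$ is $\epsilon$-suboptimal if $F(x)-F(x^*)\le\epsilon\Delta$. We write $\mathbb E_t$ for expectation conditional on all samples drawn before iteration $t$.

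The random matrix $P$ is positive semidefinite, and $\bar P=\mathbb E[P]$ is positive definite. Singular samples are allowed, so subspace Newton steps are included. The algorithm never uses $\bar P$ or $\bar H=\bar P^{-1}$.

### 2.2. Assumptions

We take $F$ to be twice continuously differentiable. The sum structure in (1) is not needed.

**Assumption 1** For some $0<\theta\le\frac15$ and all $x$,

$$\theta^2\bar H\preceq\nabla^2F(x)\preceq\bar H.\tag{4}$$

A larger value of $\theta$ can always be replaced by $\frac15$. Define a rate and a list of scales by

$$r=\tfrac65\theta,\qquad J=\lfloor\log_2(1/r)\rfloor,\qquad\sigma_j=2^{-j}\ \ (0\le j<J),\qquad\sigma_J=r.\tag{5}$$

Then $r\le\frac14$, $\sigma_j\ge2r$ for $j<J$, and $2\le\sigma_{j-1}/\sigma_j\le4$. At scale $j$ we measure vectors by the norm

$$|u|_j=\sup_x\|u\|_{W_j(x)},\qquad W_j(x)=\big(\sigma_j[\nabla^2F(x)]^{-1}+\sigma_j^{-1}\bar P\big)^{-1}.$$

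**Assumption 2** The positive numbers $\tau_0,\dots,\tau_J$ satisfy

$$\mathbb E\,|Pv|_j^2\le\tau_j\|v\|_{\bar P}^2\qquad\text{for all }v\text{ and }j.\tag{6}$$

Since $W_j(x)\preceq\sigma_j\bar H$, such numbers exist whenever $P$ has finite second moments. Our noise parameter is

$$T=\Big(\sum_{j=0}^J\tau_j^{1/3}\Big)^3.$$

### 2.3. Fractional Batches

For a real number $b>0$, a *batch of size $b$* is the matrix

$$\hat P=\frac1b\sum_{i=1}^{\lceil b\rceil}\chi_iP_i.\tag{7}$$

Here the $P_i$ are copies of $P$, the $\chi_i$ are Bernoulli variables with mean $b/\lceil b\rceil$, and all of them are independent. Thus $\mathbb E[\hat P]=\bar P$, and computing $\hat Pv$ takes $b$ solves on average.

## 3. Multiscale Accelerated Approximate Newton

Nesterov's method moves along a discounted sum of preconditioned gradients. If each gradient is preconditioned on arrival, its sampling error stays in that sum for about $1/\theta$ iterations.

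We instead keep exact gradient sums $m_0,\dots,m_J$ with discount rates $\sigma_0,\dots,\sigma_J$, and use the identity $m_J=m_0+\sum_{j\ge1}(m_j-m_{j-1})$. The $j$-th difference is itself a discounted sum, with input $(\sigma_{j-1}-\sigma_j)m_{j-1}$. We apply the random preconditioner to these inputs. Errors with a long lifetime are then proportional to long averages of the gradient.

First, choose weights and batch sizes

$$c_j=\frac1{32}\Big(\frac{\tau_j}T\Big)^{1/3},\qquad b_j=\frac{512\,\tau_j}{c_j^2},\qquad0\le j\le J.\tag{8}$$

They satisfy $\sum_jc_j=\frac1{32}$ and $\sum_jb_j=2^{19}T$. Second, define

$$\begin{aligned}
&p_j=c_j(\sigma_j-r)\quad(j<J),&&p_J=\tfrac{33}{32}r(1-r),\\
&\pi_0=c_0(1-r)^2+1-r,&&\pi_J=\tfrac{99}{64}(1-r),\\
&\pi_j=c_j(1-r/\sigma_j)^2+c_{j+1}(1-\sigma_j)\quad(0<j<J),\quad&&\alpha_j=\frac{\pi_j+\dots+\pi_J}{p_j}\quad(0\le j\le J).
\end{aligned}\tag{9}$$

**Algorithm 1** Multiscale Accelerated Approximate Newton.

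Given $x^{(0)}$, set $z_j^{(0)}=x^{(0)}$ and $m_j^{(0)}=0$ for $0\le j\le J$. For $t=0,1,\dots$:

1. Compute $g=\nabla F(x^{(t)})$. Set $v_0=g$ and $v_j=(\sigma_{j-1}-\sigma_j)m_{j-1}^{(t)}$ for $1\le j\le J$.
2. For each $j$, draw a fresh batch $\hat P_j$ of size $b_j$ and set
$$z_j^{(t+1)}=(1-\sigma_j)z_j^{(t)}+\sigma_jx^{(t)}-\alpha_j\hat P_jv_j,\qquad m_j^{(t+1)}=(1-\sigma_j)m_j^{(t)}+g.$$
3. Set
$$x^{(t+1)}=\frac{(1-r)x^{(t)}+\sum_jp_jz_j^{(t+1)}}{(1-r)+\sum_jp_j}.$$

### 3.1. Theoretical Analysis

**Theorem 1** *Let Assumptions 1 and 2 hold. Each iteration of Algorithm 1 uses one gradient and, on average, $2^{19}T$ solves. For every starting point, the energy $V^{(t)}\ge0$ defined in (14) satisfies*

$$\mathbb E_t[V^{(t+1)}]\le\big(1-\tfrac65\theta\big)V^{(t)}.\tag{10}$$

*Moreover,*

$$\mathbb E[F(x^{(t)})-F(x^*)]\le100\big(1-\tfrac65\theta\big)^t\Delta.$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$, the bound $F(x^{(t)})-F(x^*)\le100\,\delta^{-1}(1-\frac65\theta)^t\Delta$ holds for all $t$ simultaneously.*

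**Remark 2** *The noise affects the number of solves but not the rate. The method stores $O(\log\frac1\theta)$ vectors and forms no averaged matrix. The constants have not been optimized, and we make no claim about practical performance.*

| Method | Gradients | Solves | Reference |
|---|---|---|---|
| Approximate Newton with step $1/\rho$ | $\rho/\theta^2$ | $\rho/\theta^2$ | Standard |
| Accelerated approximate Newton (local, requires (2)) | $1/\theta$ | $1/\theta$ | Ye et al. (2020) |
| Accelerated subspace methods | $\sqrt{\rho\nu}/\theta$ | $\sqrt{\rho\nu}/\theta$ | Section 1.1 |
| The same, averaging $\nu$ samples | $1/\theta$ | $\nu/\theta$ | Section 1 |
| Algorithm 1 | $1/\theta$ | $T/\theta=O(\sqrt{\rho\nu}/\theta)$ | Theorem 1, Corollary 5 |

Table 1: Cost of an $\epsilon$-suboptimal point, omitting constants and a factor $\log(1/\epsilon)$.

### 3.2. Approximation at a Single Point

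A sub-sampled Hessian may approximate $\nabla^2F$ only near the point where it is built. In that case we draw every sample at $x^{(0)}$.

**Theorem 3** *Let $F$ be $\mu$-strongly convex, with a $\gamma$-Lipschitz Hessian on the ball of radius $\mu/\gamma$ about $x^*$. Suppose that (4) holds at $x^{(0)}$, with $\theta\le\frac15$. Suppose that (6) holds for the scales generated by $\frac{16}{17}\theta$, with the supremum restricted to $x=x^{(0)}$. Run Algorithm 1 with $\frac{16}{17}P$ and $\frac{16}{17}\theta$ in place of $P$ and $\theta$.*

*There is an absolute constant $c>0$ such that, if $\delta\in(0,1)$ and $\Delta\le c\,\delta\mu^3/\gamma^2$, then with probability at least $1-\delta$,*

$$F(x^{(t)})-F(x^*)\le\frac{100}\delta\big(1-\tfrac98\theta\big)^t\Delta\qquad\text{for all }t.$$

**Remark 4** *Inequality (3) certifies a decrease only when the energy is below $\theta^2\mu^3/(34^2\gamma^2\kappa^6)$. The threshold in Theorem 3 depends on neither $\theta$ nor $\kappa$. If all of (2) holds, then $P\bar HP\preceq2P$, so we may take $\tau_j=2\sigma_j$. Hence $T=O(1)$, and an iteration uses a bounded expected number of solves.*

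## 4. The Sampling Cost

The bounds on $T$ below also apply in Theorem 3, with each supremum restricted to $x^{(0)}$.

### 4.1. Two-Moment Case

Suppose that, for all $v$,

$$\mathbb E\sup_x\|Pv\|_{\nabla^2F(x)}^2\le\rho\|v\|_{\bar P}^2,\qquad\mathbb E\|Pv\|_{\bar H}^2\le\nu\|v\|_{\bar P}^2.\tag{11}$$

By (4), we may assume $\rho\le\nu\le\rho/\theta^2$. If $P$ is scaled so that the upper bound in (4) is tight, Jensen's inequality gives $\rho\ge1$.

**Corollary 5** *Under Assumption 1 and (11), one can take $T\le1000\sqrt{\rho\nu}$. For $\epsilon\le\frac12$, Algorithm 1 reaches expected error $\epsilon\Delta$ with $O(\theta^{-1}\log\frac1\epsilon)$ gradients and $O(\sqrt{\rho\nu}\,\theta^{-1}\log\frac1\epsilon)$ expected solves.*

**Remark 6** *Suppose that $\theta^2\bar H\preceq\nabla^2F(x)\preceq H$ for every $x$ and every sample. This is the usual setting in which plain approximate Newton has rate $1-\theta^2$. It implies (4) and (11) with $\rho=1$ and $\nu=\theta^{-2}$. Thus the gradient count falls from order $\theta^{-2}$ to order $\theta^{-1}$, with no further hypothesis and no increase in the order of the solve count.*

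### 4.2. Geometric Mean Case

Let $G(x)=\bar H^{1/2}(\bar H^{-1/2}\nabla^2F(x)\bar H^{-1/2})^{1/2}\bar H^{1/2}$ be the geometric mean of $\nabla^2F(x)$ and $\bar H$.

**Corollary 7** *Let Assumption 1 hold, and suppose that $\mathbb E\sup_x\|Pv\|_{G(x)}^2\le\tau\|v\|_{\bar P}^2$ for all $v$. Then one can take $T=O(\tau\log^3\frac1\theta)$. Under (11), the hypothesis holds with $\tau=\sqrt{\rho\nu}$.*

For example, let $\mu I\preceq\nabla^2F\preceq LI$ with $L\ge25\mu$. Put $s_i=\sup_x[(\nabla^2F(x))^{1/2}]_{ii}$ and $S=\sum_is_i$. Take $P=\frac S{Ls_i}e_ie_i^T$ with probability $s_i/S$. Then $\bar H=LI$, $\theta^2=\mu/L$ and $\tau=S/\sqrt L$. Up to logarithms, the method makes $S/\sqrt\mu$ coordinate solves.

The corresponding count of Nesterov and Stich (2017) is $\sum_i\sqrt{L_i/\mu}$, where $L_i=\sup_x[\nabla^2F(x)]_{ii}\ge s_i^2$. By operator monotonicity of the square root, $S\le\operatorname{tr}A^{1/2}$ whenever $\nabla^2F\preceq A$.

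The gain over the two-moment bound can be polynomial. Suppose that $\theta^2I\preceq\nabla^2F\preceq\operatorname{diag}(2\theta^2I,I)$ and $\sup_x\|\nabla^2F(x)\|=1$. Let $P=\operatorname{diag}(ZI,I)$, where $Z>0$, $\mathbb EZ=1$ and $\mathbb EZ^2=1/\theta$. Then $\sqrt{\rho\nu}\ge\theta^{-1/2}$. On the other hand, $W_j\preceq\operatorname{diag}(2\theta^2\sigma_j^{-1}I,\sigma_jI)$. We may therefore take $\tau_j=2\theta/\sigma_j+\sigma_j$, which gives $T=O(1)$.

## 5. Lower Bounds

### 5.1. Span Methods

A *span method* maintains an affine space $\mathcal X$, initially $\{x^{(0)}\}$, and a linear space $\mathcal G$, initially $\{0\}$. A gradient call adds $\nabla F(x)$ to $\mathcal G$ for some $x\in\mathcal X$. A solve adds the direction $Pv$ to $\mathcal X$, for some $v\in\mathcal G$ and some $P$ in the support of the distribution. The output lies in $\mathcal X$.

All choices may be adaptive or random, and samples may be reused. Algorithm 1 is a span method. The next result adapts the standard direct-sum construction (see Lan and Zhou, 2018).

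**Theorem 8** *Let $0<\theta\le\frac15$ and $\sigma\in[2\theta,1]$, and let $\ell,K$ be positive integers. There is a quadratic instance satisfying Assumption 1 and (11), with $\rho=\ell\sigma^2$ and $\nu=\ell$, that has the following property. Every span method using $N$ gradients and $M$ solves, with $\min\{N,M\}\le K$, returns a point $x$ with*

$$F(x)-F(x^*)\ge\exp\Big(-\frac{6\theta}\sigma\min\Big\{N,\frac M\ell\Big\}\Big)\Delta.$$

Fix $1\le\rho\le\nu\le\rho/\theta^2$. Taking $\ell=\sigma=1$ shows that $\frac1{6\theta}\log\frac1\epsilon$ gradients are necessary. Next take $\ell=\max\{1,\lfloor\nu/4\rfloor\}$ and $\sigma^2=\min\{1,\rho/\ell\}$. Then $\sigma\ge2\theta$ and $\ell\sigma\ge\sqrt{\rho\nu}/8$, so $\frac{\sqrt{\rho\nu}}{48\theta}\log\frac1\epsilon$ solves are necessary. Both counts in Corollary 5 are therefore optimal up to constants.

The theorem also applies to any profile with $\tau_j\ge\sigma_j$ and $\tau_i\ge\tau_j\min\{\sigma_i/\sigma_j,\sigma_j/\sigma_i\}$ for all $i,j$. For $j<J$, take $\sigma=\sigma_j$ and $\ell=\lfloor\tau_j/\sigma_j\rfloor$. By (15), this instance satisfies (6), and it requires $\frac{\tau_j}{12\theta}\log\frac1\epsilon$ solves. Since $\tau_J\le4\tau_{J-1}$, the solve count in Theorem 1 is optimal for each such profile up to a factor $O(\log^3\frac1\theta)$.

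### 5.2. Two-Step Momentum

Consider the schemes

$$x^{(t+1)}=x^{(t)}+\beta(x^{(t)}-x^{(t-1)})-\beta_0u^{(t)}+\beta_1u^{(t-1)},\qquad u^{(t)}=\hat P^{(t)}\nabla F(x^{(t)}),\tag{12}$$

where $\hat P^{(t)}$ averages $b$ fresh samples and $\beta,\beta_0,\beta_1$ are real constants. Written in terms of their query points, the methods of Ye et al. (2020) and Gower et al. (2018) have this form. So does the heavy-ball method. Related obstructions for stochastic gradients appear in Kidambi et al. (2018) and Morwani et al. (2026).

**Theorem 9** *Let $0<\theta\le\frac15$, $F(x)=\frac12(\theta^2x_1^2+\theta x_2^2+x_3^2)$ and $P=\operatorname{diag}(1,Z,1)$, where $Z>0$, $\mathbb EZ=1$ and $\mathbb EZ^2=1/\theta$. Suppose that, for some $c\in(0,1]$, scheme (12) satisfies $\mathbb E\|x^{(t)}\|^2=O((1-c\theta)^{2t})$ for all initial pairs $x^{(0)},x^{(1)}$. Then $b\ge\frac{c^2}{12}(\theta^{-1}-1)$.*

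Here $\rho=1$ and $\nu=1/\theta$, so Algorithm 1 needs only $O(\theta^{-1/2})$ solves per iteration.

## 6. Conclusion

Accelerating approximate Newton does not require a bound on every sampled Hessian. Preconditioning gradient sums at several time scales gives the accelerated rate under second-moment assumptions, for general smooth strongly convex objectives. In the two-moment setting, the numbers of gradients and solves are simultaneously optimal among span methods. For general noise profiles, we have not determined the exact logarithmic factor.

## Appendix A. Proof of Theorem 1

The assumptions and the algorithm are invariant under affine changes of variables. We may therefore assume $\bar P=\bar H=I$, $x^*=0$ and $F(x^*)=0$. Since $\frac23r^2\le\theta^2$,

$$\tfrac23r^2I\preceq\nabla^2F\preceq I,\qquad F(x)\ge\tfrac13r^2\|x\|^2,\qquad F(x)\ge\tfrac12\|\nabla F(x)\|^2.$$

We omit the index $t$, and mark the next and previous values by $+$ and $-$. Set $x^{(-1)}=x^{(0)}$ and $m_{-1}=0$.

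Let $h_j=(\sigma_j-r)/\sigma_j^2$ for $j<J$, and let $h_J=3/(2r)$. For the analysis only, define

$$w_j=z_j+\alpha_j(m_j-m_{j-1})-h_jm_j.$$

For every $0\le j\le J$, we have $m_j^+-m_{j-1}^+=(1-\sigma_j)(m_j-m_{j-1})+v_j$. Consequently,

$$w_j^+=\bar w_j-\alpha_j(\hat P_j-I)v_j,\qquad\text{where}\quad\bar w_j=(1-\sigma_j)w_j+\sigma_jx-h_jg.\tag{13}$$

Define the functions

$$\Phi_j(w)=c_j\min_y\Big\{F(y)+\frac{\sigma_j^2}2\|w-y\|^2\Big\}\quad(j<J),\qquad\Phi_J(w)=\frac{33}{32}\cdot\frac{r^2}3\|w\|^2.$$

Let

$$\Psi^{(0)}=F(x^{(0)})+\tfrac12\|\nabla F(x^{(0)})\|^2,\qquad\Psi^{(t+1)}=F(x^{(t)})-\tfrac12\|\nabla F(x^{(t)})\|^2.$$

Finally, let $U=\frac12\sum_{j<J}k_j\|m_j\|^2$, where $k_0=\frac1{32}$ and $k_j=c_{j+1}$ for $0<j<J$. The energy is the sum of nonnegative terms

$$V=\Psi+U+\sum_{j=0}^J\Phi_j(w_j).\tag{14}$$

**Proof of Theorem 1** The cost follows from (8). Add the inequalities of Lemmas 10, 11 and 12 below. The terms in $\|v_j\|^2$ cancel for $j\ge1$, and the term for $j=0$ is at most $\|g\|^2/288$. We obtain

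$$\begin{aligned}
\mathbb E_t[V^+]\le{}&(1-r)V+\langle g,D\rangle+r\Big(1+\sum_{j<J}c_j-\frac{33}{32}\Big)F(x)\\
&+\Big(-\frac78+\frac1{32}+\frac3{64}+\frac{99}{128}+\frac1{288}\Big)\|g\|^2,
\end{aligned}$$

where

$$D=(1-r)(x-x^-+m_0)+\sum_{j=0}^Jp_j(x-w_j)+\sum_{j<J}k_j(1-\sigma_j)m_j.$$

The coefficients of $F(x)$ and $\|g\|^2$ are negative, so (10) follows once we show $D=0$.

Step 3 of the algorithm gives $(1-r)(x-x^-)+\sum_jp_j(x-z_j)=0$. This identity also holds at $t=0$. Summation by parts gives $\sum_jp_j\alpha_j(m_j-m_{j-1})=\sum_j\pi_jm_j$. Therefore

$$D=(1-r)m_0+\sum_{j=0}^J(p_jh_j-\pi_j)m_j+\sum_{j<J}k_j(1-\sigma_j)m_j.$$

We have $p_jh_j=c_j(1-r/\sigma_j)^2$ for $j<J$, $p_Jh_J=\frac{99}{64}(1-r)$, and $\sigma_0=1$. By (9), the coefficient of every $m_j$ vanishes. This proves (10).

Initially $w_j=x^{(0)}$ and $U=0$, so $V^{(0)}\le(2+\frac1{32}+\frac{33}{32})\Delta=\frac{98}{32}\Delta$. Since $m_0^{(t+1)}=\nabla F(x^{(t)})$,

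$$F(x^{(t)})=\Psi^{(t+1)}+\tfrac12\|m_0^{(t+1)}\|^2\le32V^{(t+1)}.$$

The bound in expectation follows. The process $(1-r)^{-t}V^{(t)}$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $V^{(0)}/\delta$ with probability at most $\delta$. This gives the last claim. ∎

**Lemma 10** *At every iteration,*

$$\Psi^+\le(1-r)\Psi+rF(x)+(1-r)\langle g,x-x^-+m_0\rangle-\tfrac78\|g\|^2,$$

$$U^+\le(1-r)U+\sum_{j<J}k_j(1-\sigma_j)\langle g,m_j\rangle+\frac1{32}\|g\|^2-\sum_{j=1}^J\frac{c_j}{9\sigma_j}\|v_j\|^2.$$

**Proof** For $t\ge1$ we have $m_0=\nabla F(x^-)$. Since $F$ is convex with a 1-Lipschitz gradient,

$$F(x^-)\ge F(x)+\langle g,x^--x\rangle+\tfrac12\|g-m_0\|^2.$$

Rearranging gives $F(x)+\frac12\|g\|^2\le\Psi+\langle g,x-x^-+m_0\rangle$. At $t=0$, this holds with equality. Substitute it into

$$\Psi^+=(1-r)\big(F(x)+\tfrac12\|g\|^2\big)+rF(x)-\big(1-\tfrac r2\big)\|g\|^2$$

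and use $r\le\frac14$ to obtain the first claim.

For $j<J$, we have $(1-\sigma_j)^2\le1-r-\sigma_j/2$. Hence

$$\tfrac12\|m_j^+\|^2\le\tfrac{1-r}2\|m_j\|^2-\tfrac{\sigma_j}4\|m_j\|^2+(1-\sigma_j)\langle g,m_j\rangle+\tfrac12\|g\|^2.$$

Multiply by $k_j$ and sum, using $\sum_{j<J}k_j\le\frac1{16}$. For $1\le j\le J$, the bound $2\le\sigma_{j-1}/\sigma_j\le4$ gives $(\sigma_{j-1}-\sigma_j)^2\le\frac94\sigma_{j-1}\sigma_j$. Since $k_{j-1}\ge c_j$,

$$\frac{k_{j-1}\sigma_{j-1}}4\|m_{j-1}\|^2\ge\frac{c_j}{9\sigma_j}\|v_j\|^2.$$

This proves the second claim. ∎

**Lemma 11** *For $j<J$,*

$$\Phi_j(\bar w_j)\le(1-r)\Phi_j(w_j)+p_j\langle g,x-w_j\rangle+c_j\big(rF(x)+\tfrac32\|g\|^2\big).$$

*At the last scale,*

$$\Phi_J(\bar w_J)\le(1-r)\Phi_J(w_J)+p_J\langle g,x-w_J\rangle+\tfrac{33}{32}\big(-rF(x)+\tfrac34\|g\|^2\big).$$

**Proof** Fix $j<J$ and drop the subscript. Let $y$ attain the minimum defining $\Phi(w)$, and put $u=w-y$. In the minimum defining $\Phi(\bar w)$, use the candidate $\bar y=(1-\sigma)y+\sigma x$. Convexity gives

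$$\begin{aligned}
F(\bar y)&\le(1-r)F(y)+rF(x)+(\sigma-r)\big(F(x)-F(y)\big)\\
&\le(1-r)F(y)+rF(x)+(\sigma-r)\langle g,x-w\rangle+(\sigma-r)\langle g,u\rangle.
\end{aligned}$$

We have $\bar w-\bar y=(1-\sigma)u-hg$, $\sigma^2h=\sigma-r$ and $0\le\sigma h\le1$. Thus

$$\frac{\sigma^2}2\|\bar w-\bar y\|^2\le\frac{\sigma^2}2(1-\sigma)^2\|u\|^2-(1-\sigma)(\sigma-r)\langle g,u\rangle+\frac12\|g\|^2.$$

When the two bounds are added, the terms in $\langle g,u\rangle$ combine to

$$\sigma(\sigma-r)\langle g,u\rangle\le\frac{\sigma^4}4\|u\|^2+\|g\|^2.$$

The total coefficient of $\frac{\sigma^2}2\|u\|^2$ is then $(1-\sigma)^2+\sigma^2/2\le1-\sigma/2\le1-r$. Multiplying by $c_j$ proves the first claim.

For $j=J$, expand $\bar w=(1-r)w+rx-\frac3{2r}g$ and use convexity of the squared norm:

$$\frac{r^2}3\|\bar w\|^2\le(1-r)\frac{r^2}3\|w\|^2+r\Big(\frac{r^2}3\|x\|^2-\langle g,x\rangle\Big)+r(1-r)\langle g,x-w\rangle+\frac34\|g\|^2.$$

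Strong convexity gives $\langle g,x\rangle\ge F(x)+\frac{r^2}3\|x\|^2$. Multiplying by $\frac{33}{32}$ completes the proof. ∎

**Lemma 12** *For $0\le j\le J$,*

$$\mathbb E_t[\Phi_j(w_j^+)]\le\Phi_j(\bar w_j)+\frac{c_j}{9\sigma_j}\|v_j\|^2.$$

**Proof** In the notation of (7), let $X_i=\chi_iP_iv_j/b_j$ and $\xi_i=X_i-\mathbb E_tX_i$. Conditionally on the past, the $\xi_i$ are independent with mean zero, and their sum is $(\hat P_j-I)v_j$. Since $|\cdot|_j$ is a norm, the triangle and Jensen inequalities give $\mathbb E_t|\xi_i|_j^2\le4\,\mathbb E_t|X_i|_j^2$. By (6) and (8),

$$\sum_i\mathbb E_t|\xi_i|_j^2\le\frac{4\tau_j}{b_j}\|v_j\|^2=\frac{c_j^2}{128}\|v_j\|^2.$$

Suppose that $j<J$. The minimizer $y(w)$ in the definition of $\Phi_j$ solves $y+\sigma_j^{-2}\nabla F(y)=w$, and $\nabla\Phi_j(w)=c_j\sigma_j^2(w-y(w))$. By the inverse function theorem,

$$\nabla^2\Phi_j(w)=c_j\big([\nabla^2F(y(w))]^{-1}+\sigma_j^{-2}I\big)^{-1}=c_j\sigma_jW_j(y(w)).$$

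Hence, for all $w$ and $u$,

$$\Phi_j(w+u)\le\Phi_j(w)+\langle\nabla\Phi_j(w),u\rangle+\frac{c_j\sigma_j}2|u|_j^2.$$

Starting from $\bar w_j$, add the vectors $-\alpha_j\xi_i$ one at a time. Each linear term has mean zero given the preceding vectors. By (13),

$$\mathbb E_t[\Phi_j(w_j^+)]-\Phi_j(\bar w_j)\le\frac{c_j\sigma_j\alpha_j^2}2\cdot\frac{c_j^2}{128}\|v_j\|^2.$$

Now $\sum_i\pi_i\le1+\frac1{16}+\frac{99}{64}<\sqrt7$ and $p_j\ge c_j\sigma_j/2$. Therefore $\alpha_j^2\le28/(c_j\sigma_j)^2$. The right side is at most $\frac{7c_j}{64\sigma_j}\|v_j\|^2$, and $\frac7{64}<\frac19$.

For $j=J$, we have $\alpha_J=3/(2r)$. Also, $W_J(x)\succeq(\frac3{2r}+\frac1r)^{-1}I=\frac{2r}5I$. Since $\Phi_J$ is quadratic,

$$\mathbb E_t[\Phi_J(w_J^+)]-\Phi_J(\bar w_J)=\frac{99}{128}\sum_i\mathbb E_t\|\xi_i\|^2\le\frac5{2r}\cdot\frac{c_J^2}{128}\|v_J\|^2\le\frac{c_J}{9r}\|v_J\|^2.\qquad∎$$

## Appendix B. Proof of Theorem 3

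We modify $F$ away from $x^*$ so that Theorem 1 applies. Let $Q$ be the second-order Taylor polynomial of $F$ at $x^*$. Fix a smooth function $\psi$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. For $R=c'\mu/\gamma$ with $c'\le\frac12$, put

$$\tilde F(x)=Q(x)+\psi\big(\|x-x^*\|^2/R^2\big)\big(F(x)-Q(x)\big).$$

On the ball of radius $2R$ about $x^*$, the $k$-th derivative of $F-Q$ has norm at most $\gamma(2R)^{3-k}$ for $k=0,1,2$. The $k$-th derivative of the cutoff has norm $O(R^{-k})$. The product rule gives

$$\|\nabla^2\tilde F(x)-\nabla^2F(x^*)\|\le C\gamma R\qquad\text{for all }x,$$

with an absolute constant $C$. Choose $c'=1/(17(C+1))$ and $c=(c')^2/400$.

The hypothesis now reads $\Delta\le\delta\mu R^2/400$, so $\|x^{(0)}-x^*\|\le R$. With $A=\nabla^2F(x^{(0)})\succeq\mu I$, we get $\|\nabla^2\tilde F(x)-A\|\le\mu/17$. Therefore

$$\tfrac{16}{17}A\preceq\nabla^2\tilde F(x)\preceq\tfrac{17}{16}A\qquad\text{for all }x.$$

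It follows that $\tilde F$ and $\frac{16}{17}P$ satisfy Assumption 1 with parameter $\frac{16}{17}\theta$. Their matrices $W_j(x)$ are at most $\frac{17}{16}$ times the original $W_j(x^{(0)})$. Hence Assumption 2 holds with the same $\tau_j$.

The function $\tilde F$ is $\frac\mu2$-strongly convex, has minimizer $x^*$, and agrees with $F$ on the ball of radius $R$. Apply Theorem 1 to $\tilde F$, noting that $\frac65\cdot\frac{16}{17}>\frac98$. With probability at least $1-\delta$, for all $t$,

$$\frac\mu4\|x^{(t)}-x^*\|^2\le\tilde F(x^{(t)})-F(x^*)\le\frac{100}\delta\big(1-\tfrac98\theta\big)^t\Delta\le\frac{\mu R^2}4.$$

On this event every query lies in that ball. The runs on $F$ and $\tilde F$ with the same samples therefore coincide. ∎

## Appendix C. Proofs of Corollaries 5 and 7

**Proof of Corollary 5** We have $W_j(x)\preceq\nabla^2F(x)/\sigma_j$ and $W_j(x)\preceq\sigma_j\bar H$. Thus (6) holds with

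$$\tau_j=\min\{\rho/\sigma_j,\ \nu\sigma_j\}.\tag{15}$$

These numbers are at most $\sqrt{\rho\nu}$. On either side of $\sqrt{\rho/\nu}$, they decrease by a factor of at least 2 per scale. Therefore

$$\sum_j\tau_j^{1/3}\le\frac{2(\rho\nu)^{1/6}}{1-2^{-1/3}}\le10(\rho\nu)^{1/6}.$$

Now apply Theorem 1. ∎

**Proof of Corollary 7** Normalize $\bar H=I$. An eigenvalue $a$ of $\nabla^2F(x)$ gives the eigenvalue $\sigma_ja/(\sigma_j^2+a)\le\sqrt a/2$ of $W_j(x)$. Thus $W_j(x)\preceq G(x)/2$. We may take $\tau_j=\tau/2$, which gives $T=(J+1)^3\tau/2$.

For the last assertion, use $\|u\|_{G(x)}^2\le\|u\|\,\|u\|_{\nabla^2F(x)}$ and apply Cauchy–Schwarz to the expectation. ∎

## Appendix D. Proof of Theorem 8

We first construct one block. Let

$$q=\frac{\sigma-\theta}{\sigma+\theta},\qquad\phi(\zeta)=\frac{\sigma^2+\theta^2}2-\frac{\sigma^2-\theta^2}4(\zeta+\zeta^{-1}).$$

The map $\phi$ sends the unit circle onto $[\theta^2,\sigma^2]$, and $\phi(q)=0$. Let $\omega$ be the image under $\phi$ of the Poisson measure at $q$.

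If $f$ is a real polynomial of degree at most $k$ with $f(0)=1$, then $\zeta^kf(\phi(\zeta))$ is a polynomial whose value at $q$ is $q^k$. Poisson's formula and Cauchy–Schwarz give $\int f^2\,d\omega\ge q^{2k}$.

Take the Gauss quadrature rule for $\omega$ with $K+1$ nodes $a_i\in[\theta^2,\sigma^2]$ and weights $\omega_i>0$. It is exact through degree $2K+1$. Let $A=\operatorname{diag}(a_i)$, and let $e$ have entries $\sqrt{\omega_i/a_i}$. Then $\|e\|_A=1$, and $\|f(A)e\|_A^2\ge q^{2k}$ whenever $k\le K$.

Now use $\ell$ blocks. Set $F(x)=\frac12\sum_{i=1}^\ell\|x_i\|_A^2$ and $x^{(0)}=(e,\dots,e)$. Let $P$ be $\ell$ times the projection onto a uniformly random block. Then $\bar P=I$ and $\mathbb E\|Pv\|^2=\ell\|v\|^2$, which gives the stated parameters.

Suppose that $M_i$ solves have used block $i$. By induction on the calls, block $i$ of each point of $\mathcal X$ equals $f(A)e$, where $f(0)=1$ and $\deg f\le\min\{N,M_i\}$. Indeed, taking a gradient multiplies the polynomial by its variable, and block $i$ of $\mathcal X$ changes only when a solve uses that block. By Jensen's inequality,

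$$\frac{F(x)}\Delta\ge\frac1\ell\sum_{i=1}^\ell q^{2\min\{N,M_i\}}\ge q^{2\min\{N,M/\ell\}}.$$

Finally, $q\ge\exp(-3\theta/\sigma)$ because $\theta/\sigma\le\frac12$. ∎

## Appendix E. Proof of Theorem 9

In the coordinate with curvature $a\in\{\theta^2,\theta,1\}$, the mean of (12) follows a linear recurrence with characteristic polynomial

$$\lambda^2-(1+\beta-a\beta_0)\lambda+(\beta-a\beta_1).$$

By hypothesis, its roots $\lambda_1,\lambda_2$ have modulus at most $1-c\theta$. Put $h=\beta_0-\beta_1$ and $D(a)=1-\beta+a\beta_1$. Then

$$ah=|1-\lambda_1||1-\lambda_2|,\qquad D(a)=1-\lambda_1\lambda_2\in[c\theta,2].$$

We have $D(a)\le|1-\lambda_1|+|1-\lambda_2|$, and each summand is at least $c\theta$. Hence $\theta^2h\ge\frac{c\theta}2D(\theta^2)$. Since $D$ is affine,

$$D(\theta)=D(\theta^2)+\frac\theta{1+\theta}\big(D(1)-D(\theta^2)\big)\le D(\theta^2)+2\theta\le\frac3cD(\theta^2).$$

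Together these give

$$\frac{\theta h}{D(\theta)}\ge\frac{c^2}6.\tag{16}$$

Let $y_t$ be the second coordinate of $x^{(t)}$, started from $y_0=0$ and $y_1=1$. The second coordinate of $u^{(t)}$ is $\theta(y_t+\varepsilon_t)$. Here the $\varepsilon_t$ are martingale differences with $\mathbb E\varepsilon_t^2=b^{-1}(\theta^{-1}-1)\mathbb Ey_t^2$. Solving the recurrence gives $y_t=\mathbb Ey_t-\sum_{s<t}\Gamma_{t-s}\varepsilon_s$, where

$$\sum_{k\ge1}\Gamma_k\zeta^k=\theta\zeta(\beta_0-\beta_1\zeta)f(\zeta),\qquad f(\zeta)=\frac1{(1-\lambda_1\zeta)(1-\lambda_2\zeta)},$$

and the roots are those for $a=\theta$.

The sum $S=\sum_t\mathbb Ey_t^2$ is finite and positive. Orthogonality of the $\varepsilon_s$ gives $S\ge b^{-1}(\theta^{-1}-1)\,S\sum_k\Gamma_k^2$. Thus $b\ge(\theta^{-1}-1)\sum_k\Gamma_k^2$.

It remains to bound the last sum. Identify a power series with its coefficient sequence in $\ell^2$. The real sequences $(1+\zeta)f$ and $(1-\zeta)f$ are orthogonal. Summing geometric series, and using continuity at a double root, gives

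$$\|(1+\zeta)f\|^2=\frac2{(1-\lambda_1\lambda_2)(1-\lambda_1)(1-\lambda_2)}=\frac2{D(\theta)\,\theta h}.$$

Since $\beta_0-\beta_1\zeta=\frac h2(1+\zeta)+\frac{\beta_0+\beta_1}2(1-\zeta)$, we conclude from (16) that

$$\sum_k\Gamma_k^2\ge\frac{\theta h}{2D(\theta)}\ge\frac{c^2}{12}.\qquad∎$$
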